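# SEMIDEFINITE COMPLEXITY OF THE INTERIOR OF COMPLETELY POSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-interior of a completely positive cone consists of the elements that stay in the cone when each entry is changed by at most $\varepsilon$ times the sum of all entries. We study the least size of a semidefinite program describing a set between the $\varepsilon$-interior and the cone. For tensors of fixed order $d\ge4$ in $n$ variables, with $n$ large and $\varepsilon\le n^{-6d}$, this size is $\varepsilon^{-\Theta(n)}$. An analogous statement holds for nonnegative quartic forms. For $n\times n$ matrices, with $n$ large and $\varepsilon\le n^{-5}$, the size is $2^{\Omega(n)}$. The proof, which rests on Tsirelson's inequality, also shows that the semidefinite extension complexity of the correlation polytope is $2^{\Theta(n)}$.

**Key words.** Completely positive matrices, Completely positive tensors, Semidefinite lifts, Extension complexity.

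**AMS subject classifications.** 15B48, 90C22, 68Q17.

## 1. Introduction.

The completely positive matrices are the finite sums of matrices $xx^T$ with $x\ge0$. Replacing $xx^T$ by $x^{\otimes d}$ gives the completely positive tensors of order $d$. Linear optimization over these cones includes the minimization of forms over the simplex and, by a theorem of Burer [5], quadratic programming with binary variables.

Dür and Still [9] proved that the interior of the matrix cone consists of the products $BB^T$ in which $B\ge0$ contains a positive nonsingular square block with as many rows as $B$. Dickinson [8] later sharpened this. The motivation in [9] was the success of interior point methods in semidefinite programming, and the hope for algorithms that work with interior points of the completely positive cone. This raises a quantitative question. If we give up a thin layer along the boundary, how large a semidefinite program is needed to describe the rest of the cone?

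Many hierarchies of linear and semidefinite approximations are available, see for instance [4, 13, 15, 18]. Scheiderer [21] showed that cones of nonnegative forms have, in general, no exact semidefinite description. Bodirsky, Kummer and Thom [1] showed the same for copositive $n\times n$ matrices with $n\ge5$, and hence for the dual cone. These theorems give no rate in terms of the accuracy. Quantitative bounds are known for polyhedral approximations [2, 10]. For arbitrary semidefinite programs, the closest result is that of Lee, Raghavendra and Steurer [16]: the correlation polytope
$$\mathrm{COR}_n=\operatorname{conv}\{zz^T:z\in\{0,1\}^n\}$$
requires size $2^{\Omega(n^{2/13})}$. This polytope is a projection of the feasible set of one of Burer's programs.

Our notation is as follows:

- $\mathcal P_s$ is the cone of positive semidefinite $s\times s$ matrices,
- $\mathcal S_n^d$ is the space of symmetric tensors of order $d$ on $\mathbb R^n$,
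- $\mathcal{CP}_n^d=\{\sum_i x_i^{\otimes d}:x_i\in\mathbb R^n_+\}$ is the completely positive cone,
- $\mathcal{COP}_n^d=\{Q\in\mathcal S_n^d:\langle Q,x^{\otimes d}\rangle\ge0\text{ for all }x\ge0\}$ is the copositive cone.

Inner products and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ are taken entrywise, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $J$ is the tensor of all ones. We identify $Q$ with the form $Q(x)=\langle Q,x^{\otimes d}\rangle$. Then $\|Q\|_1$ is the sum of the absolute values of its coefficients. Put
$$\operatorname{int}_\varepsilon(\mathcal{CP}_n^d)=\{X\in\mathcal{CP}_n^d:\ X+Z\in\mathcal{CP}_n^d\text{ for all }Z\in\mathcal S_n^d\text{ with }\|Z\|_\infty\le\varepsilon\langle J,X\rangle\}.$$
As $\varepsilon\to0$, the nonzero elements of these sets exhaust the interior. For $\varepsilon>n^{-d}$ the set is $\{0\}$.

A set $K$ has a *lift of size $s$* if $K=\pi(L\cap\mathcal P_s)$ for an affine subspace $L$ and an affine map $\pi$, with arbitrary real coefficients. We call $K\subseteq\mathcal S_n^d$ an *$\varepsilon$-approximation* if

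1. $K$ contains $\operatorname{int}_\varepsilon(\mathcal{CP}_n^d)$, and
2. for every $X\in K$ there is $X'\in\mathcal{CP}_n^d$ with $\|X-X'\|_\infty\le\varepsilon\langle J,X\rangle$.

Every set between the $\varepsilon$-interior and the cone qualifies, and so do sufficiently tight outer approximations. Let $\sigma_d(n,\varepsilon)$ be the least size of a lift of an $\varepsilon$-approximation.

We prove that there is an absolute constant $c>0$ such that, for fixed $d\ge4$ and all large $n$,
$$\varepsilon^{-cn}\le\sigma_d(n,\varepsilon)\le\varepsilon^{-2n}\qquad\text{for all }0<\varepsilon\le n^{-6d}.\tag{1.1}$$
The upper bound comes from a grid. In this range, therefore, no semidefinite program improves on a grid by more than a constant factor in the exponent. We know of no earlier lower bound for arbitrary semidefinite approximations of a fixed cone of this kind that grows as a power of $1/\varepsilon$. For matrices and large $n$ we prove
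$$\sigma_2(n,\varepsilon)\ge2^{cn}\qquad\text{for all }0<\varepsilon\le n^{-5}.\tag{1.2}$$
The same argument raises the bound of [16] for $\mathrm{COR}_n$ to $2^{\Omega(n)}$, which is optimal up to the constant in the exponent.

Several ingredients are known. The passage from lifts to factorizations is due to [11, 12], and the rescaling of factorizations to [3]. Our test function is the knapsack polynomial of Grigoriev [14], also used in [16, 17]. That averaging produces polynomials of low degree is the idea behind the methods of Razborov [19] and Sherstov [22]. The new step is to average *both* factors of a semidefinite factorization, independently of each other. A small factorization then violates Tsirelson's inequality [6], which holds for matrices of every size.

## 2. An Obstruction to Small Factorizations.

We first record the two standard facts in the form we need.

**LEMMA 2.1.** *Let $K\ne\emptyset$ have a lift of size $s$. There are Borel maps $A$ and $B$ with values in $\mathcal P_{s+1}$ such that $\ell(X)=\langle A(X),B(\ell)\rangle$ for every $X\in K$ and every affine function $\ell$ that is nonnegative on $K$.*

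*Proof.* After passing to the smallest face of $\mathcal P_s$ containing $L\cap\mathcal P_s$, we may assume that $L$ contains a positive definite matrix. Semidefinite duality then gives $W\succeq0$ and $\tau\ge0$ with $\ell(\pi(Y))=\langle W,Y\rangle+\tau$ for all $Y\in L$. Put $B(\ell)=W\oplus\tau$, and put $A(X)=Y\oplus1$ with $Y\in L\cap\mathcal P_s$ and $\pi(Y)=X$. In both cases the admissible choices form a nonempty closed convex set. Taking the element of least norm makes the maps semialgebraic, hence Borel. $\square$

**LEMMA 2.2.** *Let $(A_i)$ and $(B_j)$ be families in $\mathcal P_s$ whose inner products $\langle A_i,B_j\rangle$ are at most $\Lambda$ and not all zero. After applying to each family a linear map that preserves positive semidefiniteness, we may assume $\operatorname{trace}A_i\le s$ and $\operatorname{trace}B_j\le\Lambda$, with unchanged inner products.*

*Proof.* Compress all matrices to the span of the ranges of the $B_j$. Some finite sum of the $B_j$ is now positive definite, so the $A_i$ are bounded. Compress again, to the span of the ranges of the $A_i$. Neither step changes the inner products.

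The closed convex hull of the $A_i$ is compact and contains a positive definite matrix. Let $A_*$ be an element of maximal determinant. Replace $A_i$ by $A_*^{-1/2}A_iA_*^{-1/2}$ and $B_j$ by $A_*^{1/2}B_jA_*^{1/2}$, so that $A_*$ becomes $I$. Then $\operatorname{trace}B_j=\langle I,B_j\rangle\le\Lambda$. The derivative of $\det(I+\tau(A_i-I))$ at $\tau=0$ is nonpositive, so $\operatorname{trace}A_i\le s$. $\square$

Next comes Tsirelson's inequality [6], with its usual proof.

**LEMMA 2.3.** *Let $R,S\in\mathcal P_s$, and let $U^\pm,V^\pm$ be symmetric matrices with $-R\preceq U^\pm\preceq R$ and $-S\preceq V^\pm\preceq S$. Then*
$$\Gamma:=\langle U^+,V^--V^+\rangle-\langle U^-,V^-+V^+\rangle\le2\sqrt2\,\langle R,S\rangle.$$

*Proof.* By continuity we may assume $R,S\succ0$. Write $U^\pm=R^{1/2}C^\pm R^{1/2}$ and $V^\pm=S^{1/2}D^\pm S^{1/2}$ with symmetric contractions $C^\pm,D^\pm$, and put $G=R^{1/2}S^{1/2}$. For any signs $a,b$ we have $\langle U^a,V^b\rangle=\langle C^aG,GD^b\rangle$, and $C^aG$ and $GD^b$ have norm at most $\|G\|$. By the Cauchy–Schwarz inequality and the parallelogram law,
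$$\Gamma\le\|G\|\big(\|GD^--GD^+\|+\|GD^-+GD^+\|\big)\le2\sqrt2\,\|G\|^2=2\sqrt2\,\langle R,S\rangle.\qquad\square$$

We shall apply this to the polynomial
$$F(z)=z(z-1),$$
which is nonnegative on the integers. Given matrices $R_t,S_t\succeq0$ and real weights $w_t$, indexed by finitely many integers $t$, put $w_t^\pm=\max\{\pm w_t,0\}$ and
$$R^\pm=\sum_tw_t^\pm R_t,\qquad U^\pm=\sum_{t\le1}w_t^\pm R_t-\sum_{t\ge2}w_t^\pm R_t.\tag{2.1}$$
Define $S^\pm$ and $V^\pm$ from the $S_t$ in the same way. For each sign $a$ we have $-R^a\preceq U^a\preceq R^a$ and $-S^a\preceq V^a\preceq S^a$.

**EXAMPLE 2.4.** Suppose that $\langle R_t,S_{t'}\rangle=F(t-t')$ for $0\le t,t'\le3$. Take the weights
$$(w^0_0,w^0_1,w^0_2,w^0_3)=(1,-3,3,-1),$$
with $w^0_t=0$ otherwise. Then
$$\big(|w^0_t|\,|w^0_{t'}|\,F(t-t')\big)_{t,t'=0}^3=\begin{pmatrix}0&6&18&12\\0&0&18&18\\6&0&0&6\\6&6&0&0\end{pmatrix}.$$
From this matrix we read off
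$$\langle U^+,V^+\rangle=\langle U^-,V^+\rangle=\langle U^-,V^-\rangle=-24,\qquad\langle U^+,V^-\rangle=0,\qquad\langle R^+,S^+\rangle=24.\tag{2.2}$$
Thus $\Gamma=72$. If $R_t$ and $S_t$ were quadratic polynomials in $t$, their third differences would vanish, giving $R^+=R^-$ and $S^+=S^-$. Lemma 2.3 would then yield $72\le48\sqrt2$, which is false.

A small change of the weights extends the example from degree two to degrees proportional to the length of the interval.

**LEMMA 2.5.** *There are constants $\gamma>0$ and $k_0\ge3$ with the following property. For $k\ge k_0$ and $m=\lfloor(k-3)/2\rfloor$ there are real numbers $w_t$, $-m\le t\le m+3$, such that*

(a) *$\sum_tw_tP(t)=0$ for every polynomial $P$ of degree at most $\gamma k$,*

(b) *$\sum_t(1+t^2)\,|w_t-w_t^0|\le10^{-4}$.*

*Proof.* Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For $0<\omega\le1/2$, consider the Bernstein polynomial
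$$h_m(p)=\sum_{j=0}^m\chi\Big(\frac{j}{\omega^2m}\Big)\binom mjp^j(1-p)^{m-j},$$
and define $w$ by
$$\sum_tw_t\zeta^t=(1-\zeta)^3\,h_m\Big(-\frac{(1-\zeta)^2}{4\zeta}\Big).$$
Only exponents in $[-m,m+3]$ occur. The terms of $h_m$ with $j\le\omega^2m$ vanish, so the right-hand side has a zero at $\zeta=1$ of order at least $2\omega^2m+3>\omega^2k$. Applying powers of $\zeta\,d/d\zeta$ at $\zeta=1$ gives (a) with $\gamma=\omega^2$.

For (b), put $\zeta=e^{i\theta}$ with $|\theta|\le\pi$. The numbers $w_t-w^0_t$ are the Fourier coefficients of
$$f_m(\theta)=(1-e^{i\theta})^3\big(h_m(\sin^2(\theta/2))-1\big).$$
By the Cauchy–Schwarz inequality and Parseval's identity, the sum in (b) is at most an absolute constant times $\|f_m\|_{L^2}+\|f_m'''\|_{L^2}$.

The Bernstein polynomials of a $C^3$ function converge to it in $C^3[0,1]$, see [7, Section 6.3]. Hence, for fixed $\omega$, the functions $f_m$ converge in $C^3$ to
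$$f(\theta)=(1-e^{i\theta})^3\big(\chi(\omega^{-2}\sin^2(\theta/2))-1\big).$$
This function vanishes for $|\theta|>5\omega$. For $|\theta|\le5\omega$ and $j\le3$, the $j$th derivatives of its two factors are $O(\omega^{3-j})$ and $O(\omega^{-j})$, respectively. Therefore $\|f\|_{L^2}+\|f'''\|_{L^2}=O(\sqrt\omega)$. We obtain (b) by first fixing $\omega$ small and then taking $k_0$ large. $\square$

To obtain factors that are almost polynomial, we store bits so that they can only be read with a key.

**DEFINITION 2.6.** A *$\lambda$-encoding* consists of probability spaces $\mathcal X$ (data) and $\mathcal K$ (keys), a measurable function $g:\mathcal X\times\mathcal K\to\mathbb R$, and probability measures $\mu^0_\kappa,\mu^1_\kappa$ on $\mathcal X$ depending measurably on $\kappa\in\mathcal K$. We require that $\mu_\kappa^u$ be concentrated on $\{x:g(x,\kappa)=u\}$, and that the operators $(T_u\varphi)(\kappa)=\int\varphi\,d\mu^u_\kappa$ satisfy
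$$\|T_0\varphi\|_{L^2(\mathcal K)}\le2\|\varphi\|_{L^2(\mathcal X)},\qquad\|(T_1-T_0)\varphi\|_{L^2(\mathcal K)}\le\lambda\|\varphi\|_{L^2(\mathcal X)}\tag{2.3}$$
for all bounded measurable $\varphi$.

**EXAMPLE 2.7.** In both of the following encodings, $\mathcal X$ and $\mathcal K$ carry the uniform probability measure.

(a) Let $\mathcal X=\{0,1\}^b$, $\mathcal K=\{1,\dots,b\}$ and $g(x,\kappa)=x_\kappa$. Let $\mu^u_\kappa$ be uniform on $\{x:x_\kappa=u\}$. In terms of Fourier–Walsh coefficients,
$$(T_u\varphi)(\kappa)=\hat\varphi(\emptyset)+(-1)^u\hat\varphi(\{\kappa\}).$$
Parseval's identity gives (2.3) with $\lambda=2/\sqrt b$.

(b) Let $0<\delta\le1$, $\mathcal X=[0,1]\times[0,3]$, $\mathcal K=[0,1]^2$ and
$$g\big((p,q),(\alpha,\beta)\big)=(q-\alpha p-\beta)/\delta.$$
Let $\mu^u_{(\alpha,\beta)}$ be the law of $(p,\alpha p+\beta+\delta u)$ with $p$ uniform in $[0,1]$. Then (2.3) holds with $\lambda=7\sqrt\delta$. This is the classical smoothing property of the Radon transform, which we verify.

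Extend $\varphi$ by zero, so that $\iint\varphi^2\,dp\,dq=3\|\varphi\|^2_{L^2(\mathcal X)}$. Jensen's inequality gives $\|T_0\varphi\|^2_{L^2(\mathcal K)}\le3\|\varphi\|^2_{L^2(\mathcal X)}$. Now let $\alpha,\beta$ range over $\mathbb R$, and let $\hat\varphi(p,\nu)$ be the Fourier transform of $\varphi$ in $q$. The Fourier transform of $(T_1-T_0)\varphi$ in $\beta$ is
$$(e^{2\pi i\nu\delta}-1)\int_0^1\hat\varphi(p,\nu)\,e^{2\pi i\nu\alpha p}\,dp.$$
The first factor has squared modulus at most $4\pi\delta|\nu|$. By Plancherel's theorem, the squared modulus of the second factor has integral $|\nu|^{-1}\int|\hat\varphi(p,\nu)|^2dp$ with respect to $\alpha$. Integrating over $\nu$, we obtain
$$\|(T_1-T_0)\varphi\|_{L^2(\mathcal K)}^2\le12\pi\delta\,\|\varphi\|_{L^2(\mathcal X)}^2\le49\delta\,\|\varphi\|_{L^2(\mathcal X)}^2.$$

Given an encoding and $k\ge1$, we call a pair $(x,\kappa')\in\mathcal X^k\times\mathcal K^k$ a *row* and a pair $(y,\kappa)\in\mathcal X^k\times\mathcal K^k$ a *column*. Each holds the keys to the data of the other. Together they determine $u,v\in\mathbb R^k$ by
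$$u_i=g(x_i,\kappa_i),\qquad v_i=g(y_i,\kappa_i').$$
For $u\in\{0,1\}^k$, let $|u|$ be the number of ones.

**THEOREM 2.8.** *Take a $\lambda$-encoding with $0<\lambda\le1$, and let $k\ge k_0$. Let $A$ and $B$ be measurable maps from the rows and the columns, respectively, to $\mathcal P_s$. Assume that $\langle A(x,\kappa'),B(y,\kappa)\rangle\le\Lambda$ always, and that*
$$0\le\langle A(x,\kappa'),B(y,\kappa)\rangle-F(|u|-|v|)\le\tfrac1{50}\qquad\text{whenever }u,v\in\{0,1\}^k.\tag{2.4}$$
*Then*
$$1000\,s^2\Lambda\ge(4\lambda^\gamma)^{-k}.$$

*Proof.* By Lemma 2.2 we may assume $\operatorname{trace}A\le s$ and $\operatorname{trace}B\le\Lambda$. The same bounds then hold for $\|A\|$ and $\|B\|$. Take $m$ and $w$ from Lemma 2.5, and note that $\sum_t|w_t|\le9$.

[Averaging]: For $\kappa,\kappa'\in\mathcal K^k$ and $u,v\in\{0,1\}^k$, put
$$R(u)=\int A(x,\kappa')\prod_id\mu_{\kappa_i}^{u_i}(x_i),\qquad S(v)=\int B(y,\kappa)\prod_id\mu_{\kappa'_i}^{v_i}(y_i).$$
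For $-m\le t\le m+3$ we have $0\le m+t\le k$. Let $R_t$ and $S_t$ be the means of $R(u)$ and $S(u)$ over all $u$ with $|u|=m+t$. These matrices are positive semidefinite, and (2.4) gives, for all $\kappa,\kappa'$,
$$0\le\langle R_t,S_{t'}\rangle-F(t-t')\le\tfrac1{50}.\tag{2.5}$$
Form the matrices (2.1) with the weights $w$, and put $\Delta=R^+-R^-$ and $\Delta'=S^+-S^-$.

[Choice of the keys]: Since $T_{u_i}=T_0+u_i(T_1-T_0)$, we can write
$$R(u)=\sum_{H\subseteq\{1,\dots,k\}}C_H\prod_{i\in H}u_i.$$
Here $C_H$ arises from $A(\cdot,\kappa')$ by applying $T_1-T_0$ in the variables $x_i$ with $i\in H$, and $T_0$ in the others. Fix $\kappa'$ and apply (2.3) to each matrix entry, one variable at a time. This gives
$$\big(\mathbb E_\kappa\|C_H\|^2\big)^{1/2}\le2^k\lambda^{|H|}s.$$
The mean of $\prod_{i\in H}u_i$ over $|u|=m+t$ is $\binom{m+t}{|H|}/\binom{k}{|H|}$. It lies in $[0,1]$ and is a polynomial in $t$ of degree $|H|$. By Lemma 2.5(a), only sets with $|H|>\gamma k$ contribute to $\Delta=\sum_tw_tR_t$. There are at most $2^k$ such sets, so
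$$\mathbb E_\kappa\|\Delta\|\le9\,(4\lambda^\gamma)^k s.$$
In the same way, $\mathbb E_{\kappa'}\|\Delta'\|\le9\,(4\lambda^\gamma)^k\Lambda$ for each fixed $\kappa$. Averaging $\|\Delta\|/s+\|\Delta'\|/\Lambda$ over both key vectors, we find $\kappa,\kappa'$ such that
$$\|\Delta\|\le\rho s,\qquad\|\Delta'\|\le\rho\Lambda,\qquad\text{where }\rho=18\,(4\lambda^\gamma)^k.\tag{2.6}$$
Fix these keys.

[Tsirelson's inequality]: We compare our five inner products with their values in (2.2). With the weights $w^0$, the error in (2.5) changes each of them by at most $16/50$.

To pass from $w^0$ to $w$, observe that
$$0\le\langle R_t,S_{t'}\rangle\le3(1+t^2)(1+t'^2),\qquad\sum_t(1+t^2)|w_t^0|=32.$$
Taking positive or negative parts does not increase differences. By Lemma 2.5(b), each inner product therefore changes by at most a further $3(64\cdot10^{-4}+10^{-8})<0.02$. Hence
$$\Gamma\ge72-4\cdot0.34=70.64,\qquad\langle R^+,S^+\rangle\le24.34.$$

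Put $R=R^++\|\Delta\|I$ and $S=S^++\|\Delta'\|I$. Then $R\succeq R^\pm$ and $S\succeq S^\pm$, so Lemma 2.3 gives $\langle R,S\rangle\ge70.64/(2\sqrt2)>24.94$. We also have $\operatorname{trace}R^+\le9s$, $\|\Delta\|\le9s$ and $\operatorname{trace}S^+\le9\Lambda$. Together with (2.6), this yields
$$0.6\le\langle R,S\rangle-\langle R^+,S^+\rangle\le\|\Delta\|\operatorname{trace}S^++\|\Delta'\|\operatorname{trace}R^++s\|\Delta\|\|\Delta'\|\le27\rho s^2\Lambda.$$
Since $27\cdot18/0.6=810$, the theorem follows. $\square$

## 3. Size of Approximations of the Interior of $\mathcal{CP}$.

A grid gives an upper bound for every order.

**LEMMA 3.1.** *For $0<\varepsilon\le n^{-d}$, some polyhedral cone with at most $(4d/\varepsilon)^n$ generators lies between $\operatorname{int}_\varepsilon(\mathcal{CP}_n^d)$ and $\mathcal{CP}_n^d$. In particular, $\sigma_d(n,\varepsilon)\le(4d/\varepsilon)^n$.*

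*Proof.* Let $q=\lceil2d/\varepsilon\rceil$, and let $K$ be generated by the tensors $y^{\otimes d}$ with $y\in\{0,\dots,q\}^n$. Suppose that $X\in\operatorname{int}_\varepsilon(\mathcal{CP}_n^d)\setminus K$. Choose $Q$ with $\|Q\|_1=1$ that is nonnegative on $K$ and has $\langle Q,X\rangle<0$.

Rounding coordinates down to multiples of $1/q$ shows that $Q(x)\ge-d/q$ on the standard simplex. Thus
$$\langle Q,Y\rangle\ge-\tfrac\varepsilon2\langle J,Y\rangle\qquad\text{for all }Y\in\mathcal{CP}_n^d.$$
Take $Y=X-\varepsilon\langle J,X\rangle\operatorname{sign}(Q)$, with signs taken entrywise. This tensor is completely positive and satisfies $\langle J,Y\rangle\le2\langle J,X\rangle$ and $\langle Q,Y\rangle<-\varepsilon\langle J,X\rangle$, a contradiction. $\square$

For the lower bounds we need one interior point whose distance from the boundary is known.

**LEMMA 3.2.** *There is $E\in\mathcal{CP}_n^d$ with $\langle J,E\rangle\le C_dn^d$ such that $E+Z\in\mathcal{CP}_n^d$ for all $Z\in\mathcal S_n^d$ with $\|Z\|_\infty\le1$. Here $C_d$ depends only on $d$. For $d=2$ one can take $E=J+(2n-2)I$.*

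*Proof.* For a multiset $a$ of $d$ indices, let $N_a$ be the tensor with ones at the orderings of $a$ and zeros elsewhere. It involves at most $d$ coordinates. The completely positive tensors on these coordinates span all symmetric ones, because a form that vanishes on the orthant is zero. So $N_a=P_a-P_a'$ with $P_a,P'_a$ completely positive. Up to relabeling there are finitely many types of $a$, so we may take $\langle J,P_a+P_a'\rangle\le C_d$.

With $E=\sum_a(P_a+P_a')$ we get
$$E+Z=\sum_a\big((1+Z_a)P_a+(1-Z_a)P'_a\big)\in\mathcal{CP}_n^d.$$
For $d=2$, use $N_{ii}=e_ie_i^T$ and $N_{ij}=(e_i+e_j)(e_i+e_j)^T-(e_ie_i^T+e_je_j^T)$. $\square$

**LEMMA 3.3.** *Assume $2\varepsilon\langle J,E\rangle\le1$, and let some $\varepsilon$-approximation have a lift of size $s$. Then there are Borel maps $A:\mathbb R^n_+\to\mathcal P_{s+1}$ and $B:\mathcal{COP}_n^d\to\mathcal P_{s+1}$ with*
$$0\le\langle A(\xi),B(Q)\rangle-Q(\xi)\le2\varepsilon\,(\|E\|_\infty+1)\,\|Q\|_1\|\xi\|_1^d.\tag{3.1}$$

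*Proof.* Let $K$ be the approximation. The tensor $X=\xi^{\otimes d}+2\varepsilon\|\xi\|_1^dE$ has $\langle J,X\rangle\le2\|\xi\|_1^d$. By Lemma 3.2 it lies in the $\varepsilon$-interior, hence in $K$.

By the second condition on an approximation, $\ell=\langle Q+\varepsilon\|Q\|_1J,\cdot\,\rangle$ is nonnegative on $K$. Moreover,
$$\ell(X)-Q(\xi)=2\varepsilon\|\xi\|_1^d\langle Q,E\rangle+\varepsilon\|Q\|_1\langle J,X\rangle,$$
and $0\le\langle Q,E\rangle\le\|Q\|_1\|E\|_\infty$. Now apply Lemma 2.1. $\square$

It remains to find copositive forms that reproduce the values $F(|u|-|v|)$. Both constructions use the inequality
$$F(z)\ge-\operatorname{dist}(z,\mathbb Z)\qquad(z\in\mathbb R).\tag{3.2}$$

**THEOREM 3.4.** *There is an absolute constant $c>0$ with the following property. For every $d\ge4$ there is $n_0(d)$ such that*
$$\varepsilon^{-cn}\le\sigma_d(n,\varepsilon)\le\varepsilon^{-2n}\qquad\text{for all }n\ge n_0(d)\text{ and }0<\varepsilon\le n^{-6d}.$$

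*Proof.* The upper bound follows from Lemma 3.1. For the lower bound, let $s=\sigma_d(n,\varepsilon)$ and $k=\lfloor(n-1)/4\rfloor$. Take the encoding of Example 2.7(b) with $\delta=\varepsilon^{1/8}$.

To a row $(x,\kappa')$ assign the vector $\xi=(1,x,\kappa')\in[0,3]^{4k+1}$, padded with zeros to length $n$. Then $\|\xi\|_1\le1+6k\le2n$.

For a fixed column, each $u_i$ and each $v_i$ is an affine function of the row. Homogenizing with the first coordinate $h$, we regard $u_i$ and $v_i$ as linear forms on $\mathbb R^n$. Their coefficient vectors have $1$-norm at most $5/\delta$. Put $z=\sum_i(u_i-v_i)$, and assign to the column the quartic form
$$P=h^2z(z-h)+200k\sum_{i=1}^k\Big(u_i^2(h-u_i)^2+v_i^2(h-v_i)^2\Big)+\frac{h^4}{100}.\tag{3.3}$$

This form is nonnegative on all of $\mathbb R^n$. By homogeneity and continuity it suffices to check this for $h=1$. For every real $r$,
$$\operatorname{dist}(r,\{0,1\})\le2|r(1-r)|\le200k\,r^2(1-r)^2+\frac1{200k}.$$
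Summing over the $2k$ numbers $u_i,v_i$ shows that the last two terms of (3.3) add up to at least $\operatorname{dist}(z,\mathbb Z)$. So $P\ge0$ by (3.2).

Consequently $Q=h^{d-4}P$ is copositive, and
$$\|Q\|_1=\|P\|_1=O(k^2\delta^{-4})=O(n^2\varepsilon^{-1/2}).$$
If a row and a column give $u,v\in\{0,1\}^k$, then $Q(\xi)=F(|u|-|v|)+1/100$.

For large $n$, Lemma 3.3 applies. The right-hand side of (3.1) is
$$O_d(\varepsilon^{1/2}n^{2d+2})=O_d(n^{2-d}),$$
which is at most $1/100$ for $n\ge n_0(d)$. Thus (2.4) holds. For all rows and columns, the inner product is at most $81\|Q\|_1+1$, and this is at most $1/\varepsilon$ for large $n$.

Apply Theorem 2.8 with $\Lambda=1/\varepsilon$ and $\lambda=7\varepsilon^{1/16}$. For large $n$ we have $\lambda\le1$ and $4\lambda^\gamma\le\varepsilon^{\gamma/32}$. Hence
$$1000\,(s+1)^2\ge\varepsilon^{1-\gamma k/32}.$$
Since $k\ge n/5$ for large $n$, this gives $s\ge\varepsilon^{-cn}$ with $c=\gamma/400$, after enlarging $n_0(d)$. $\square$

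Because the forms (3.3) are globally nonnegative, we also obtain a quantitative version of Scheiderer's theorem for quartics in many variables.

**COROLLARY 3.5.** *Let $n$ be sufficiently large and $0<\varepsilon\le n^{-24}$. Let $K$ be a set of nonnegative quartic forms on $\mathbb R^n$ that contains every quartic form $f$ with $f\ge\varepsilon\|f\|_1$ on the unit sphere. Then every lift of $K$ has size at least $\varepsilon^{-cn}$.*

*Proof.* Keep the rows, columns and forms $P$ of the preceding proof, and put
$$f(\xi)=P(\xi)+2\varepsilon\|P\|_1\|\xi\|^4.$$
Then $\|f\|_1\le(1+2\varepsilon n^2)\|P\|_1\le2\|P\|_1$, so $f\in K$. Evaluation at the vector $\xi$ of a row is a linear function that is nonnegative on $K$. For large $n$,
$$0\le f(\xi)-P(\xi)\le2\varepsilon\|P\|_1(2n)^4\le\tfrac1{100}.$$
Factor the values $f(\xi)$ by Lemma 2.1, and apply Theorem 2.8 as before. $\square$

By Reznick's theorem [20], $\|\xi\|^{2r}f(\xi)$ is a sum of squares for all $f$ as in the corollary, with a common $r=O(n/\varepsilon)$. This condition has a lift of size $\varepsilon^{-O(n)}$. In the range of the corollary, the sum of squares hierarchy is therefore optimal among all semidefinite programs, up to the constant in the exponent.

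We finally turn to matrices. The quartic penalty in (3.3) is no longer available, so we use the faces of the orthant to enforce integrality. The range of $\varepsilon$ below reaches within a factor $6$ of the value beyond which the $\varepsilon$-interior is $\{0\}$.

**THEOREM 3.6.** *There are absolute constants $c>0$ and $n_0$ such that*
$$\sigma_2(n,\varepsilon)\ge2^{\,c\min\{n,\,(n\varepsilon)^{-1/4}\}}\qquad\text{for all }n\ge n_0\text{ and }0<\varepsilon\le\frac1{6n^2}.$$
*In particular, $\sigma_2(n,\varepsilon)\ge2^{cn}$ for $n\ge n_0$ and $0<\varepsilon\le n^{-5}$.*

*Proof.* Take the encoding of Example 2.7(a), with a constant $b$ so large that $\lambda^\gamma\le1/8$. Put
$$k=\big\lfloor c_1\min\{n,(n\varepsilon)^{-1/4}\}\big\rfloor,\qquad N=2bk,$$
where $c_1>0$ is a small absolute constant. We may assume $2N+1\le n$. Since $(n\varepsilon)^{-1/4}\ge n^{1/4}$, the number $k$ tends to infinity with $n$, uniformly in $\varepsilon$.

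Let $e_1,\dots,e_b$ be the unit vectors of $\mathbb R^b$. To a row and to a column assign, respectively,
$$z=(x_1,\dots,x_k,e_{\kappa'_1},\dots,e_{\kappa'_k})\in\{0,1\}^N,\qquad a=(e_{\kappa_1},\dots,e_{\kappa_k},-y_1,\dots,-y_k)\in\{0,\pm1\}^N.\tag{3.4}$$
Then $a^Tz=|u|-|v|$.

In variables $(h,p,q)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, consider the quadratic form
$$Q_a=(a^Tp)(a^Tp-h)+4\sum_{j=1}^Np_jq_j+25N\sum_{j=1}^N(p_j+q_j-h)^2+\frac{h^2}{100}.$$
We claim that it is copositive. It suffices to treat $h=1$ and $p,q\ge0$. With $r_j=p_j+q_j-1$ we have
$$\operatorname{dist}(p_j,\{0,1\})\le4p_jq_j+|r_j|.\tag{3.5}$$
To see this, distinguish two cases.

- Let $|r_j|\ge1/2$. If $p_j\le1$, the distance is at most $1/2$. If $p_j>1$, it equals $p_j-1\le r_j$.
- Let $|r_j|<1/2$. Then $\max\{p_j,q_j\}\ge1/4$, so the distance is at most $\min\{p_j,q_j\}+|r_j|\le4p_jq_j+|r_j|$.

Since $|r_j|\le25Nr_j^2+1/(100N)$, summing (3.5) shows that the last three terms of $Q_a$ add up to at least $\operatorname{dist}(a^Tp,\mathbb Z)$. The claim follows from (3.2).

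Let $\xi=(1,z,\mathbf 1-z)$, padded with zeros to length $n$. Then
$$Q_a(\xi)=F(|u|-|v|)+\tfrac1{100},\qquad\|\xi\|_1=N+1,\qquad\|Q_a\|_1=O(N^2).$$
The matrix $E=J+(2n-2)I$ has $\langle J,E\rangle\le3n^2$ and $\|E\|_\infty=2n-1$. So Lemma 3.3 applies, and the right-hand side of (3.1) is $O(\varepsilon nN^4)=O(c_1^4)$. Fix $c_1$ so that this is at most $1/100$.

Now (2.4) holds, and we may take $\Lambda=k^2+k+1$. With $s=\sigma_2(n,\varepsilon)$, Theorem 2.8 gives
$$1000\,(s+1)^2(k^2+k+1)\ge2^k.\tag{3.6}$$
Hence $s\ge2^{k/3}$ for large $n$, which proves the theorem. $\square$

**COROLLARY 3.7.** *There is $c>0$ such that, for all large $n$, the least size of a lift of $\mathrm{COR}_n$ lies between $2^{cn}$ and $2^n$.*

*Proof.* The polytope has $2^n$ vertices, which gives the upper bound. For the lower bound, take $k=\lfloor n/(2b)\rfloor$ and pad the vectors (3.4) with zeros. The linear function
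$$\ell_a(X)=a^TXa-\sum_ja_jX_{jj}$$
takes the value $F(a^Tz)\ge0$ at every vertex $zz^T$. If $\mathrm{COR}_n$ has a lift of size $s$, then Lemma 2.1 and Theorem 2.8 again give (3.6). $\square$

We have not optimized the constants, and the lower bounds say nothing about small values of $n$. For matrices with $\varepsilon=n^{-5}$, Lemma 3.1 and Theorem 3.6 leave a factor $\log n$ between the exponents.
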